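# The description length of Bayesian sequential change diagnosis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian sequential change diagnosis with $M$ alternatives, the optimal alarm sounds when the posterior distribution enters one of $M$ convex sets. We ask how many bits are needed to store these sets to accuracy $\varepsilon$, when $M\ge2$, the prior and the costs are fixed and the observation laws are arbitrary. General convex sets require order $\varepsilon^{-(M-1)/2}$ bits. We show that $\varepsilon^{-2(M-1)/(M+2)}$ bits suffice for optimal stopping regions, up to a power of $\log(1/\varepsilon)$. We also prove a matching lower bound, which applies to any representation of any strategy whose Bayes risk is within $\varepsilon$ of the minimum. The lower bound assumes equal false-alarm costs, false-isolation costs that are all positive or all zero, and a prior at which waiting one period, even without data, beats an immediate alarm. Under the same assumptions, expanding the stopping boundary in a basis fixed in advance requires order $\varepsilon^{-2(M-1)/3}$ terms or more in the worst case, already for binary observations.

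## 1. Introduction

In sequential change diagnosis, the law of a stream of observations switches at a hidden time to one of $M$ known alternatives, and the observer must both announce the switch and name the alternative. Dayanik, Goulding, and Poor [5] solved the Bayesian version of this problem, which contains those of Shiryaev [13] and of Arrow, Blackwell, and Girshick [1]. They showed that the optimal stopping region is a union of $M$ closed convex subsets of the $M$-dimensional simplex. For implementation, they proposed computing the boundaries offline and compressing them with splines in polar coordinates [5, Section 6].

Two questions follow. Are optimal stopping regions as rich a family as convex sets in general? And how far can they be compressed? Both concern the metric entropy of the family of regions obtained as the observation laws vary.

Later work on simple rules has treated limiting regimes or special models. Dayanik, Powell, and Yamazaki [6] give threshold rules that are asymptotically optimal as the delay cost vanishes. Wang [16] reduces the dimension of the testing problem for exponential families. For fixed costs and arbitrary laws, convexity and the theorems of Dudley [7] and Bronshtein [3] give order $\varepsilon^{-(M-1)/2}$ bits, an exponent that grows without bound in $M$. We show that, under the conditions on the costs and prior stated in the abstract, the correct exponent is
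$$\alpha=\frac{2(M-1)}{M+2}<2 .$$
The upper bound needs none of those conditions.

This exponent is known from the approximation of zonoids in $\mathbb R^M$, that is, of averages of functions $z\mapsto|w\cdot z|$; see Bourgain, Lindenstrauss, and Milman [2], Matoušek [11], and Siegel [14]. The closest earlier results are those of Li, Lin, and Woodruff [10], who determine the number of bits needed to store such an average up to logarithms, and of Siegel and Xu [15], who determine the related entropies and widths in $L^2$. Our lower bounds rest on the same Fourier decay as theirs. We realize it inside the diagnosis problem, in a form that affects the Bayes risk at one given prior.

The upper bound requires a different argument. A zonoid corresponds to one average of piecewise linear functions. The optimality equation alternates averaging and minimization indefinitely, and each round creates creases along curved surfaces. We prove that this does not increase the exponent. The principle of storing a locally linear part and sampling the remainder is borrowed from [10, 11]. We also use two standard tools: regularization of the optimality equation (see [8]) and the median of means (see [9, 12]).

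Section 2 states the problem and the main theorem, and Section 3 puts the optimality equation in homogeneous form. Section 4 gives the lower bound and Section 5 the matching code. Section 6 discusses special cases and the limits of basis expansions. Most proofs are in the Appendix.

## 2. Problem statement

Let $M\ge2$ and $d=M-1$, so that $\alpha=2d/(d+3)$. The change time $\theta$ satisfies $\mathbb P\{\theta=0\}=p_0$ and $\mathbb P\{\theta=t\}=(1-p_0)(1-p)^{t-1}p$ for $t\ge1$, where $0<p<1$. The change type $\mu\in\{1,\dots,M\}$ is independent of $\theta$ and has probabilities $\nu_i>0$. Given $\theta$ and $\mu$, the observations are independent, with density $f_0$ before time $\theta$ and $f_\mu$ from then on.

A strategy consists of a stopping time $\tau$ and a terminal decision $\hat\mu$. Its Bayes risk is
$$c\,\mathbb E(\tau-\theta)^++\mathbb E\big[a_{0\hat\mu}1_{\{\tau<\theta\}}+a_{\mu\hat\mu}1_{\{\theta\le\tau<\infty\}}\big],$$
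where $c>0$, $a_{ij}\ge0$ and $a_{jj}=0$. We fix $M,p_0,p,\nu,c,(a_{ij})$ and let the *model* $(f_0,\dots,f_M)$ vary. The letter $K$ denotes positive constants that depend only on the fixed quantities and may change from line to line.

An observation matters only through its likelihood vector $(f_0,\dots,f_M)/\sum_if_i$, a point of the simplex $S^M\subset\mathbb R^{M+1}$. We take this vector to be the observation. A strategy is then a Borel rule on sequences in $S^M$, and it can be run in every model. Let $\Gamma^{(j)}\subset S^M$ be the set of posteriors at which it is optimal to stop and declare type $j$. We study two description lengths.

- $\mathcal B(\varepsilon)$ is the binary logarithm of the size of the shortest list of strategies that contains, for every model, a strategy with Bayes risk within $\varepsilon$ of the minimum.
- $\mathcal H(\varepsilon)$ is the binary logarithm of the size of the shortest list of $M$-tuples of sets that contains, for every model, a tuple whose $j$th set is within Hausdorff distance $\varepsilon$ of $\Gamma^{(j)}$ for every $j$.

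A lower bound needs some assumption, since an immediate alarm may be optimal in every model.

**Condition (A).** The false-alarm costs $a_{0j}$ have a common value $a_0$. The costs $a_{ij}$ with $i,j\ge1$ and $i\ne j$ are all positive or all zero. Moreover,
$$\kappa(1-p_0)>c\,p_0,\qquad\text{where}\quad\kappa=p\Big(a_0-\min_j\sum_{i\ge1}\nu_ia_{ij}\Big).$$

The inequality says that waiting one period and ignoring the observation is strictly better than stopping at time zero. It implies $\kappa>0$ and $p_0<1$.

**Theorem 2.1.** *For all sufficiently small $\varepsilon$:*

*(a) both $\mathcal B(\varepsilon)$ and $\mathcal H(\varepsilon)$ are at most $\varepsilon^{-\alpha}\log^K(1/\varepsilon)$;*

*(b) under Condition (A), both are at least $\varepsilon^{-\alpha}/K$.*

## 3. Posterior analysis in homogeneous form

Let $\mathcal C=\mathbb R_+^{M+1}$, with the $\ell^1$ norm $|\cdot|$, unit vectors $e_0,\dots,e_M$, and $\mathbf 1=\sum_ie_i$. Functions on $S^M$ are extended to $\mathcal C$ so as to be homogeneous of degree one. Products and quotients of vectors are taken coordinatewise.

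A model corresponds to a finite measure $m$ on $S^M$ with $\int x\,m(dx)=\mathbf 1$, the $i$th observation law being $x_i\,m(dx)$. We call the points $x$ *letters*. We also allow such measures on $\mathcal C\setminus\{0\}$, with the understanding that $x/|x|$ is observed. Define
$$Pz=\big((1-p)z_0,\ z_1+p\nu_1z_0,\ \dots,\ z_M+p\nu_Mz_0\big),\qquad A_xz=x\,Pz,$$
$$(\mathbb Tf)(z)=\int f(A_xz)\,m(dx).$$
The posterior process starts at $\Pi_0=(1-p_0,p_0\nu)$ and moves from $\pi$ to $A_x\pi/|A_x\pi|$ when $x$ is observed. This recursion does not involve $m$. Since $\int|A_xz|\,m(dx)\le|z|$ for all $z\in\mathbb R^{M+1}$, the operator $\mathbb T$ increases neither Lipschitz constants nor the supremum norm on $S^M$.

Put $\ell(z)=c\sum_{i\ge1}z_i$, $h_j(z)=\sum_{i\ge0}a_{ij}z_i$ and $h=\min_jh_j$, and let
$$V_0=h,\qquad Q_t=\ell+\mathbb TV_{t-1},\qquad V_t=\min\{h,Q_t\},\qquad G_t=Q_t-h .$$

We use the following results of [5, Sections 3–4]. For every initial state, $V_t$ is the minimum risk with at most $t$ observations. These functions are concave and decrease to the minimum risk $V$, which satisfies $V=\min\{h,Q\}$ with $Q=\ell+\mathbb TV$ concave. Writing $G=Q-h$, we have $\Gamma^{(j)}=\{G\ge0,\ h=h_j\}$. It is optimal to stop at the first time $\sigma$ with $G(\Pi_\sigma)\ge0$ and to declare a type minimizing $h_j$.

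**Lemma 3.1.** *In every model:*

*(a) $0\le G_t-G\le Ke^{-t/K}$ on $S^M$.*

*(b) If $\mathbb E\tau<\infty$, the excess risk of $\tau$ with the best terminal decision is $\mathbb E\big[\sum_{n<\tau}G^+(\Pi_n)+G^-(\Pi_\tau)\big]$. If $\mathbb E\tau=\infty$, the risk is infinite.*

**Lemma 3.2.** *Let $\varepsilon\le c/2$, and let $D\subset S^M$ be a Borel set with*
$$\{G\ge\varepsilon\}\subset D\subset\{G\ge-\varepsilon\}.\tag{3.1}$$
*Then stopping on entry to $D$ has excess risk at most $K\varepsilon$ from every initial state. Also, $D\cap\{h=h_j\}$ is within Hausdorff distance $4\varepsilon/c$ of $\Gamma^{(j)}$.*

## 4. The lower bound

Assume Condition (A), and label the types so that $j=1$ attains the minimum in $\kappa$. Put $b(z)=\ell(z)-\kappa z_0$. In every model,
$$\ell+\mathbb Th_j-h_j\ge b\quad\text{on }\mathcal C,\qquad\text{with equality for }j=1.\tag{4.1}$$
Since $V\le h_1$ and $h(\Pi_0)=h_1(\Pi_0)$, it follows that
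$$G(\Pi_0)\le b(\Pi_0)<0.\tag{4.2}$$

### 4.1. Models that can be solved locally

We use rare *crease letters* to shape the boundary and rare *entry letters* to carry the prior to it. The remaining mass is placed on one nearly uninformative letter.

**Lemma 4.1.** *There are strictly positive vectors $z^*,x^{\rm c},x^{\rm e}$ with*
$$z_0^*=1,\qquad A_{x^{\rm e}}\Pi_0=z^*,\qquad b(z^*)=b(A_{x^{\rm c}}z^*)=0,$$
*such that the forms $b$ and $b\circ A_{x^{\rm c}}$ are linearly independent. There are also neighborhoods of the three vectors and a number $\gamma_0>0$ with the following property.*

*Let $m^{\rm c}$ and $m^{\rm e}$ be measures of mass at most $\gamma_0$ on the neighborhoods of $x^{\rm c}$ and $x^{\rm e}$. Let $m$ be their sum plus a unit atom at $\mathbf 1-\int x\,d(m^{\rm c}+m^{\rm e})$. Then, on the neighborhood of $z^*$, we have $h=h_1$ and*
$$G(z)=b(z)-\int\big(b(A_xz)\big)^-\,m^{\rm c}(dx).\tag{4.3}$$

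Put $u_1=-b\circ A_{x^{\rm c}}$. Choose linear forms $u'=(u_2,\dots,u_d)$ vanishing at $z^*$ so that $(z_0,b,u_1,u')$ is a coordinate system. For $w=(w_1,w')\in\mathbb R^d$ write
$$v_w(u)=u_1+w'\cdot u'-w_1 .$$
The primed variables are absent when $d=1$.

The map $x\mapsto b\circ A_x$ is a linear isomorphism onto the linear forms, because $P$ is invertible and no coefficient of $b$ vanishes. Hence there are letters $x(w)$, continuous in $w$ and with $x(0)=x^{\rm c}$, such that
$$-b(A_{x(w)}z)=v_w(u(z))\quad\text{whenever }z_0=1.\tag{4.4}$$
Fix $r>0$ so that $x(w)$ lies in the neighborhood of $x^{\rm c}$ for all $w\in I=[-2r,2r]^d$.

**Lemma 4.2.** *Fix a sufficiently small cube $\Omega=[-r',r']^d$. For every large $k$ there are $k^d$ functions $\psi_J$ on $I$, with $\sum_J|\psi_J|\le1$ and $\|\psi_J\|_1\le Kk^{-d}$, such that the functions $\Phi_J(u)=\int v_w(u)^+\psi_J(w)\,dw$ satisfy*
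$$\int_\Omega\Big(\sum_J\Phi_J^2\Big)^{1/2}du\ge k^{-(d+3)/2}/K,\tag{4.5}$$
$$\sum_J\langle f,\Phi_J\rangle^2\le Kk^{-(2d+3)}\|f\|_2^2\qquad\text{for all }f\in L^2(\Omega).\tag{4.6}$$

### 4.2. Proof of Theorem 2.1(b)

Fix small $r'$ and $\gamma>0$, independent of $k$. For $u\in\Omega$, let $z(u)$ be the point with coordinates $z_0=1$, $u$, and $b=\gamma\int_Iv_w(u)^+dw$. For each vector of signs $\xi=(\xi_J)$, define a model as in Lemma 4.1 by taking

- $m^{\rm e}$ to be the image of $\gamma\,du$ on $\Omega$ under $u\mapsto z(u)/P\Pi_0$;
- $m^{\rm c}$ to be the image of $\gamma(1+\sum_J\xi_J\psi_J)\,dw$ on $I$ under $w\mapsto x(w)$.

The entry letter indexed by $u$ does not depend on $\xi$, and it maps $\Pi_0$ to $z(u)$. By (4.3) and (4.4),
$$G(z(u))=-\gamma S_\xi(u),\qquad S_\xi=\sum_J\xi_J\Phi_J .$$

Let $\mathcal F$ be a family of at most $2^B$ Borel functions $f:\Omega\to\{\pm1\}$, and let $\xi$ be uniformly random. Khintchine's inequality and (4.5) give $\mathbb E\|S_\xi\|_1\ge k^{-(d+3)/2}/K$. The maximal inequality for sub-Gaussian variables and (4.6) give
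$$\mathbb E\max_{f\in\mathcal F}\langle f,S_\xi\rangle\le K\sqrt B\,k^{-(2d+3)/2}.$$
Thus, if $B$ is at most a sufficiently small multiple of $k^d$, some $\xi$ satisfies
$$\int_\Omega\big(|G(z(u))|+f(u)G(z(u))\big)\,du\ \ge\ k^{-(d+3)/2}/K\qquad\text{for all }f\in\mathcal F.\tag{4.7}$$

Consider a list of strategies. By (4.2) and Lemma 3.1(b), those that stop at time zero have excess risk at least $|b(\Pi_0)|$. To each of the others attach the function $f$ that equals $1$ if the strategy continues after a first observation equal to entry letter $u$, and $-1$ otherwise. Keep only the contribution of time one in Lemma 3.1(b). By homogeneity, the excess risk is at least $\gamma/2$ times the integral in (4.7).

Next consider a list of candidates for $\Gamma^{(1)}$. To each attach the function $f$ that equals $-1$ exactly when $z(u)/|z(u)|$ is within $\varepsilon$ of the candidate. Suppose a candidate is within Hausdorff distance $\varepsilon$ of $\Gamma^{(1)}$. Then $G(z(u))<0$ where $f=1$. Where $f=-1$ we have $G(z(u))\ge-K\varepsilon$, because the uniformly bounded concave functions $Q$ are uniformly Lipschitz on compact subsets of the interior of $S^M$. The integral in (4.7) is then at most $K\varepsilon$.

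In both cases, take $k$ to be a small multiple of $\varepsilon^{-2/(d+3)}$. Then (4.7) shows that a list with $B\le k^d/K$ fails for some model. Since $k^d$ has order $\varepsilon^{-\alpha}$, the result follows. ∎

## 5. A code that attains the lower bound

Condition (A) is not assumed in this section. By Lemma 3.2, the next theorem implies Theorem 2.1(a).

**Theorem 5.1.** *For small $\varepsilon$, every model has a Borel set $D$ satisfying (3.1) that can be recovered, without knowledge of the model, from a message of $\varepsilon^{-\alpha}\log^K(1/\varepsilon)$ bits.*

Put $\delta=\varepsilon^{2/(d+3)}$, so that
$$\delta^{-d}=\delta^3/\varepsilon^2=\varepsilon^{-\alpha},\qquad\varepsilon\le\delta^2 .$$
Convexity locates the boundary to within $\delta^2$ using about $\delta^{-d}$ bits. We use this coarse description to build an estimator of $G$ with variance about $\delta^3$ near the boundary. The message then lists the random input for about $\delta^3/\varepsilon^2$ copies of the estimator.

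### 5.1. Truncation and smoothing

By Lemma 3.1(a), choose $N=\lceil K\log(1/\varepsilon)\rceil\ge4$ with $|G_N-G|\le\varepsilon$ in every model. Put $\Lambda=\max a_{ij}+(c+1)N$, a Lipschitz constant for $V_t$ and $Q_t$ when $t\le N$.

Replace each letter $x\in S^M$ by the random frequency vector of $\lceil\varepsilon^{-3}\rceil$ independent draws from $x$. This preserves the mean of $m$ and changes $G_N$ by at most $KN\Lambda\varepsilon^{3/2}\le\varepsilon$. From now on we work with the rounded model, whose letters can be written with $KN$ bits.

Define a smoothed problem by $U_0=h$, $W_t=\ell+\mathbb TU_{t-1}$, and
$$U_t(z)=\min_{0\le q\le1}\Big\{qW_t(z)+(1-q)h(z)+\tfrac12q^2\delta^2|z|\Big\}.\tag{5.1}$$
Put
$$H_t=W_t-h,\qquad\omega_t(z)=|H_t(z)|+\delta^2|z| .$$
The minimizer in (5.1) is $q_t(z)=[-H_t(z)/(\delta^2|z|)]_0^1$, where $[\cdot]_0^1$ denotes truncation to $[0,1]$. By induction, for $t\le N$ the functions $U_t$ and $W_t$ are concave, homogeneous and $\Lambda$-Lipschitz, $W_t(e_j)=c$ for $j\ge1$, and
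$$0\le U_t-V_t\le\tfrac12N\delta^2|z|,\qquad0\le H_t-G_t\le\tfrac12N\delta^2|z|.\tag{5.2}$$

### 5.2. The coarse description

**Lemma 5.2.** *Let $0<\eta\le1/2$ and $n_0=(\Lambda/\eta)^K\delta^{-d}\log(1/\delta)$. The concave, homogeneous, $\Lambda$-Lipschitz functions $W$ on $\mathcal C$ with $W(e_j)=c$ for $j\ge1$ can be divided into at most $2^{n_0}$ classes. To each class one can attach*

- *a representative $W^\circ$ and a set of at most $n_0$ nodes in $S^M$;*
- *for each $z\in\mathcal C$, nonnegative multiples $z^1,\dots,z^{M+1}$ of nodes, homogeneous in $z$, and convex weights $\lambda_1,\dots,\lambda_{M+1}$.*

*These can be chosen so that, for every $W$ in the class and with $\omega=|W-h|+\delta^2|\cdot|$,*
$$|W(z)-W^\circ(z)|\le\eta\,\omega(z),\tag{5.3}$$
$$\Big|z-\sum_iz^i\Big|\le\eta\,\omega(z),\qquad W(z)-\sum_iW(z^i)\le\eta\,\omega(z),\tag{5.4}$$
$$\sum_i|z^i-\lambda_iz|\le\omega(z)+\delta|z|.\tag{5.5}$$

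We shall take $\eta\le1/(4N)$ to be a fixed negative power of $N$. The message begins with the classes of $W_1,\dots,W_N$. The decoder then knows $H_t^\circ=W_t^\circ-h$, and hence
$$Z_t=\{z:|H_t^\circ(z)|\le2N\delta^2|z|\},\qquad\chi_t(z)=\left[\frac{-H_t^\circ(z)/(\delta^2|z|)-1/N}{1-2/N}\right]_0^1 .$$
We set $\chi_t(0)=q_t(0)=0$ and $\chi_0=q_0=0$. Three facts follow from (5.2) and (5.3):

- Off the layer $Z_t$, the functions $G_t$ and $H_t^\circ$ have the same strict sign.
- On $Z_t$, we have $\omega_t\le KN\delta^2|z|$.
- Wherever $\chi_t>0$, we have $G_t\le H_t<0$.

### 5.3. An estimator with small variance

Call a homogeneous Borel function $\widehat G_t$ *accurate* if it equals $H_t^\circ$ off $Z_t$ and satisfies $|\widehat G_t-G_t|\le t\varepsilon|z|/N$ on $Z_t$. We transmit accurate functions for $t=1,\dots,N$ in turn.

From them define $\widetilde V_0=k_0=h$ and
$$\widetilde Q_t=\ell+\mathbb T\widetilde V_{t-1},\qquad\widetilde G_t=\widetilde Q_t-h,$$
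$$k_t=h+(1-\chi_t)\min\{0,\widehat G_t\},\qquad\widetilde V_t=\chi_t\widetilde G_t+k_t .$$
Note that $\widetilde G_t$ depends only on $\widehat G_1,\dots,\widehat G_{t-1}$ and the model. By the facts above, $V_t=\chi_tG_t+h+(1-\chi_t)\min\{0,G_t\}$, and off $Z_t$ both the last term and $k_t-h$ vanish. Induction therefore gives
$$|\widetilde G_t-G_t|\le(t-1)\varepsilon|z|/N,\qquad|\widetilde V_t-V_t|\le t\varepsilon|z|/N.\tag{5.6}$$

A *path* is a sequence $x_1,\dots,x_N$ of observations generated from the uniform initial state. Put $B_0$ equal to the identity and
$$B_s=(M+1)\,A_{x_s}\cdots A_{x_1}\big/\,|A_{x_s}\cdots A_{x_1}\mathbf 1| .$$
The first $s$ letters have probability $|A_{x_s}\cdots A_{x_1}\mathbf 1|\prod_{n\le s}m(x_n)/(M+1)$. Hence, for homogeneous $f$,
$$\mathbb E[f(B_{s+1}z)\mid x_1,\dots,x_s]=(\mathbb Tf)(B_sz).\tag{5.7}$$
The operator norm of $B_s$ is at most $M+1$, and $B_s$ can be computed from the path alone.

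We now define a random function $Y_t$ from independent paths numbered $1,\dots,t$. Given $z=z^0$, take the points $z^1,\dots,z^{M+1}$ attached to the class of $W_t$. Using path $t$, put
$$y_s^i=B_sz^i,\qquad\Delta_sf=f(y_s^0)-\sum_{i\ge1}f(y_s^i).$$
*By convention, a function evaluated at $y_s^i$, or placed after $\Delta_s$, carries the time index $t-s$.* Let $\chi_{[s]}=\prod_{n=1}^{s-1}\chi(y_n^0)$, and define
$$
\begin{aligned}
Y_t(z)={}&\sum_{i\ge1}\widetilde Q_t(z^i)-h(z)+\sum_{s=1}^t\chi_{[s]}\big\{\Delta_{s-1}\ell+\Delta_sk-\chi(y_s^0)\Delta_sh\big\}\\
&+\sum_{s=1}^{t-1}\chi_{[s]}\sum_{i\ge1}\big(\chi(y_s^0)-\chi(y_s^i)\big)\,Y_{t-s}(y_s^i).
\end{aligned}\tag{5.8}
$$
Here $Y_{t-s}$ uses paths $1,\dots,t-s$. All branches of the recursion share these paths, so one copy of the entire function $Y_t$ needs at most $N^2$ letters.

**Proposition 5.3.** *There is a constant $K_1\ge2$ such that the following holds with $\eta=N^{-K_1}$. If $t\le N$ and $\widehat G_1,\dots,\widehat G_{t-1}$ are accurate, then for all $z\in\mathcal C$,*
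$$\mathbb EY_t(z)=\widetilde G_t(z),\qquad\operatorname{Var}Y_t(z)\le\eta^{-1}\omega_t(z)\big(\omega_t(z)+\delta|z|\big).$$

In particular, the variance on $Z_t\cap S^M$ is at most $N^K\delta^3$, and the bound does not grow with $t$.

### 5.4. Proof of Theorem 5.1

Suppose accurate functions $\widehat G_1,\dots,\widehat G_{t-1}$ have been sent. Send the values of $\widetilde Q_t$ at the nodes of level $t$, rounded to $2^{-N^2}$. For $|z|=1$, formula (5.8) is affine in the node values of levels $1,\dots,t$. By (5.5) and induction, the absolute values of its coefficients sum to at most $N^{KN}$. Rounding therefore changes $Y_t(z)$ by at most $\varepsilon/(4N)$ for small $\varepsilon$. The decoder can now evaluate any copy of $Y_t$ from its paths, up to this error.

Fix an $\varepsilon/(4\Lambda N)$-net of $Z_t\cap S^M$, depending only on $H_t^\circ$ and having at most $e^{KN}$ points. At a net point, Chebyshev's inequality shows that the mean of $\lceil N^K\delta^3/\varepsilon^2\rceil$ independent copies of $Y_t$ is within $\varepsilon/(4N)$ of $\widetilde G_t$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, the median of $KN$ such means has this accuracy at all net points with positive probability. Send paths for which it does.

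On $Z_t\cap S^M$, let $\widehat G_t$ be the computed median at the nearest net point, with ties broken in a fixed order. Extend it by homogeneity, and set it equal to $H_t^\circ$ off $Z_t$. Since $G_t$ is $2\Lambda$-Lipschitz, (5.6) bounds its error on $Z_t\cap S^M$ by
$$\frac{(t-1)\varepsilon}N+\frac\varepsilon{4N}+\frac\varepsilon{4N}+\frac\varepsilon{2N}=\frac{t\varepsilon}N .$$
Thus $\widehat G_t$ is accurate.

The whole message has at most $N^K\varepsilon^{-\alpha}$ bits. Allowing for truncation and for the rounding of letters, the set $D=\{\widehat G_N\ge0\}\cap S^M$ satisfies (3.1) for the original model with $3\varepsilon$ in place of $\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

## 6. Special cases and computer implementation

### 6.1. Pure change detection

Take $a_{0j}=1$ and $a_{ij}=0$ for $i,j\ge1$. Condition (A) becomes $p_0<p/(p+c)$. For such priors the exponent is $\alpha$ even though the change need not be identified. Adding identification costs cannot raise it, by Theorem 2.1(a).

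### 6.2. Two or more alternatives

Condition (A) holds for the priors and costs in Figures 2, 3 and 5 of [5]. For $M=2$ we have $\alpha=1/2$, which is also the entropy exponent of all planar convex sets. For every $M\ge3$ we have $\alpha<(M-1)/2$. Optimal stopping regions then have entropy of strictly smaller order than convex sets, whatever the costs.

### 6.3. Expansions in a fixed basis

As in [5, Section 6], let $g_1(\beta)$ be the length of the segment of $\Gamma^{(1)}$ that leaves $e_1$ in direction $\beta$.

**Theorem 6.1.** *Assume Condition (A). For every $n\ge1$ and every $n$-dimensional linear space $\mathcal L$ of continuous functions of $\beta$, there is a model with binary observations for which*
$$\inf_{g\in\mathcal L}\|g_1-g\|_\infty\ge n^{-3/(2d)}/K .$$

A spline basis chosen before the model is known therefore needs at least $\varepsilon^{-2(M-1)/3}/K$ terms in the worst case. The theorem does not cover knots adapted to the model. The following table compares the exponents of $1/\varepsilon$ under Condition (A).

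| | $M=2$ | $M=3$ | $M=4$ | $M=10$ |
|---|---|---|---|---|
| Bits for optimal regions | $1/2$ | $4/5$ | $1$ | $3/2$ |
| Bits for general convex sets | $1/2$ | $1$ | $3/2$ | $9/2$ |
| Terms in a fixed basis (lower bound) | $2/3$ | $4/3$ | $2$ | $6$ |

These results concern storage, and we do not claim that the code of Section 5 can be decoded quickly. The constants depend on $M$. We do not know whether the logarithmic factor can be removed in general.

## Appendix A. Proofs

### A.1. Proof of Lemma 3.1

Write $\|h\|=\max_{S^M}h$. From every initial state, $\sum_n\mathbb E\,(\Pi_n)_0\le1/p$. Therefore
$$\mathbb E\sum_{n<\tau}\ell(\Pi_n)\ge c\,\mathbb E\tau-c/p.\tag{A.1}$$
So the risk is infinite when $\mathbb E\tau=\infty$, and $\mathbb E\sigma\le K_0=\|h\|/c+1/p$ from every state. Markov's inequality and the Markov property give $\mathbb P\{\sigma>n\lceil2K_0\rceil\}\le2^{-n}$. The rule $\sigma\wedge t$ shows that $0\le V_t-V\le\|h\|\,\mathbb P\{\sigma>t\}$. This proves (a).

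Since $\ell+\mathbb TV-V=G^+$, optional stopping gives, when $\mathbb E\tau<\infty$,
$$\mathbb E\Big[\sum_{n<\tau}\ell(\Pi_n)+V(\Pi_\tau)\Big]=V(\Pi_0)+\mathbb E\sum_{n<\tau}G^+(\Pi_n).\tag{A.2}$$
Part (b) follows because $h-V=G^-$. ∎

### A.2. Proof of Lemma 3.2

Let $\tau$ be the entry time of $D$. Before time $\tau$ we have $G^+\le\varepsilon$. Applying (A.1) and (A.2) to $\tau\wedge n$ gives $(c-\varepsilon)\mathbb E(\tau\wedge n)\le\|h\|+c/p$. Hence $\mathbb E\tau\le2K_0$, and the excess risk is at most $(2K_0+1)\varepsilon$.

On the convex set $\{h=h_j\}$ the function $G$ is concave, and $G(e_j)=c$. Take a point of this set with $G\ge-\varepsilon$ and move it a fraction $2\varepsilon/c$ of the way to $e_j$. The new point has $G\ge\varepsilon$, so it lies in both $D\cap\{h=h_j\}$ and $\Gamma^{(j)}$. This proves the distance bound. ∎

### A.3. Proof of Lemma 4.1

Let $\mathcal O$ be the open cone of strictly positive vectors near which $h=h_1$, and let $\mathcal O^+=\mathcal O\cap\{b>0\}$. If the false-isolation costs vanish, $\mathcal O$ contains every strictly positive vector. Otherwise it is defined by
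$$\sum_{i\ge1}(a_{ij}-a_{i1})z_i>0\qquad(j\ne1).$$
In both cases $P\mathcal O\subset\mathcal O$, by the choice of type 1. Also, $\mathcal O$ contains all strictly positive vectors near $e_0+se_1$, for any $s>0$.

*Choice of the vectors.* Use the odds $\varphi_i=z_i/z_0$, $i\ge1$, and put $s_*=\kappa/c$, so that $b$ has the sign of $\sum_i\varphi_i-s_*$. For small $a>0$, let $z^*$ and $z'$ have zeroth coordinate one and odds
$$\varphi^*=(s_*-2da,2a,\dots,2a),\qquad\varphi'=(s_*-da,a,\dots,a).$$
Both lie in $\mathcal O\cap\{b=0\}$. Put $x^{\rm c}=z'/Pz^*$ and $x^{\rm e}=z^*/P\Pi_0$. We claim that, for small $a$,
$$Pz^*,\quad Pz',\quad A_{x^{\rm c}}z',\quad A_{x^{\rm e}}z^*,\quad A_{x^{\rm e}}z'\ \in\ \mathcal O^+.\tag{A.3}$$

For the first two points, use $b(Pz)=b(z)+(c+\kappa)pz_0$. The third has odds $\varphi'(\varphi'+p\nu)/(\varphi^*+p\nu)$. These tend to $(s_*,0,\dots,0)$ as $a\to0$, and their sum is
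$$s_*+\frac{da\,s_*}{s_*+p\nu_1}+O(a^2)>s_* .$$
The odds of the last two points tend to $(s,0,\dots,0)$, where
$$s=s_*\,\frac{s_*+p\nu_1}{p_0\nu_1/(1-p_0)+p\nu_1}>s_*$$
by Condition (A). This proves (A.3). Since $b(z')=0<b(A_{x^{\rm c}}z')$, the two forms in the lemma are independent.

By continuity, there are bounded neighborhoods of $z^*,z',x^{\rm c},x^{\rm e},\mathbf 1$ and a compact set $E\subset\mathcal O^+$ with two properties:

- If $z$ is near $z^*$ and $x$ is near $x^{\rm c}$, then $A_xz$ is near $z'$.
- For each of the other five combinations of $z$ near $z^*$ or $z'$ and $x$ near $x^{\rm c}$, $x^{\rm e}$ or $\mathbf 1$, we have $A_xz\in E$.

*Stopping is optimal on $E$.* Consider first the model with the single letter $\mathbf 1$. The set $\{b\ge0\}$ is invariant under $P$. By (4.1) and induction, $V_t=h$ on it, and so $G\ge b$ there.

For the models of the lemma, $|\mathbb Tf-f\circ P|\le K\gamma_0\operatorname{Lip}(f)$ on $S^M$ for every homogeneous Lipschitz $f$. As $\gamma_0\to0$, each $G_t$ therefore converges to its counterpart in the one-letter model, uniformly over these models. By Lemma 3.1(a), so does $G$. For small $\gamma_0$ we thus have $G>0$ and $V=h_1$ on $E$.

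*The formula.* For $z$ near $z'$, all images $A_xz$ lie in $E$. Hence $G=b$ and $V=h_1-b^-$ there, by (4.1). Substituting into $G=\ell+\mathbb TV-h_1$ near $z^*$ gives (4.3). ∎

### A.4. Proof of Lemma 4.2

Let $\Theta$ be the $d$th derivative of a nonzero smooth function supported in $(0,1)$, and put $\Psi(v)=\int_0^1\Theta(v-s)\,ds$. Then $\Psi$ is nonzero and supported in $(0,2)$. Scale so that $|\Psi''|\le1/2$. The Fourier transform satisfies $|\widehat\Theta(\lambda)|^2\le K|\lambda|^{d-1}$ for all $\lambda$.

Divide $[-r,r)^d$ into $k^d$ half-open cubes $J=[t,t+l)\times J'$ of side $l=2r/k$, and put
$$\psi_J(w)=\Psi''\big((w_1-t)/l\big)\,1_{J'}(w').$$
At most two of these functions are nonzero at any point, so they satisfy the stated bounds. Integrating by parts twice gives
$$\Phi_J(u)=l^2\int_{J'}\Psi\Big(\frac{u_1+w'\cdot u'-t}l\Big)dw'=l\int_J\Theta\big(v_w(u)/l\big)\,dw.\tag{A.4}$$

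*Proof of (4.5).* Choose $a>0$ and an interval of length $2a$ on which $|\Psi|\ge a$. Take $r'$ so small that $dr'\le a/2$ and $|u_1+w'\cdot u'|\le r/2$ for $u\in\Omega$, $w\in I$.

Call $J'$ *good for $u$* if, for one of the grid values $t$, the argument of $\Psi$ in (A.4) at the center of $J'$ lies in the middle half of that interval. As $w'$ ranges over $J'$, this argument moves by at most $dr'$. So the corresponding $J$ has $|\Phi_J(u)|\ge al^{d+1}$.

For large $k$, goodness is periodic in $u_1$ with period $l$, and each $J'$ is good on a fixed positive fraction of $\Omega$. The number $n(u)$ of good $J'$ thus has integral at least $k^{d-1}/K$, and it never exceeds $k^{d-1}$. Hence $\int_\Omega\sqrt{n(u)}\,du\ge k^{(d-1)/2}/K$. Multiplying by $al^{d+1}$ gives (4.5).

*Proof of (4.6).* Extend $f$ by zero and put $F(w)=\int f(u)\Theta(v_w(u)/l)\,du$. By (A.4) and the Cauchy–Schwarz inequality,
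$$\sum_J\langle f,\Phi_J\rangle^2\le l^{d+2}\int_{\mathbb R^d}F^2 .$$
The Fourier transform of $F$ in $w_1$ is $l\,\widehat\Theta(-l\lambda)\widehat f(\lambda,\lambda w')$. Plancherel's theorem and the substitution $\lambda'=\lambda w'$ give
$$\int F^2\le Kl^2\iint|\widehat\Theta(l\lambda)|^2|\lambda|^{1-d}|\widehat f(\lambda,\lambda')|^2\,d\lambda\,d\lambda'\le Kl^{d+1}\|f\|_2^2 .\qquad∎$$

### A.5. Proof of Lemma 5.2

We use two classical facts about nonempty compact convex subsets of the unit ball of $\mathbb R^{d+1}$, with the Hausdorff metric.

- **(C1)** Each is within $\epsilon$ of the convex hull of at most $K\epsilon^{-d/2}$ of its points [4].
- **(C2)** The family of all of them has an $\epsilon$-net with at most $\exp(K\epsilon^{-d/2})$ members [3].

In this proof $O(\cdot)$ hides powers of $\Lambda$. Put $\iota=(\eta/\Lambda^{K'})^2$, where $K'$ is a large constant.

*The classes.* Fix $j\ge1$ and write $F=W-h_j$. This function is $2\Lambda$-Lipschitz and superadditive, so $F(z+ye_j)\ge F(z)+cy$ for $y\ge0$. On the $d$-dimensional face $\{u\in S^M:u_j=0\}$ define
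$$g(u,s)=\min\{y\ge0:F(u+ye_j)\ge s\}.$$
This function is convex in $u$, and
$$|g(u,s)-g(\bar u,\bar s)|\le(2\Lambda|u-\bar u|+|s-\bar s|)/c .$$
If $z=u+ye_j$ with $y\ge0$, then $y=g(u,F(z))$.

Choose a set $\Sigma$ of $O(\iota^{-1}\log(1/\delta))$ levels in $[-16\Lambda^2/c,16\Lambda^2/c]$ such that every $s$ in this interval has a level $s_-$ with $0\le s-s_-\le\iota(|s|+\delta^2)$. Form the classes so that, for any two members of a class,

- the functions $W$ differ by at most $\iota$ on $S^M$;
- the functions $g(\cdot,s)$ differ by at most $\iota\delta^2$, for every $j$ and every $s\in\Sigma$.

The first requirement costs $(\Lambda/\iota)^K$ bits, by rounding values on a net. The second costs $O(|\Sigma|(\iota\delta^2)^{-d/2})$ bits, by (C2) applied to truncated epigraphs. Choose a representative of each class, and mark its functions by $\circ$.

*The nodes.* Include an $\iota$-net of $S^M$. In addition, for each $j$ and $s\in\Sigma$, apply (C1) with accuracy $\iota\delta^2$ to the truncated epigraph of $g^\circ(u,s)+\|u\|_2^2$. For each resulting abscissa $\bar u$, include the normalization of $\bar u+g^\circ(\bar u,s)e_j$. There are at most $n_0$ nodes in all.

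Now take $z\in S^M$, and choose $j$ with $h_j(z)=h(z)$.

*Points near $e_j$.* If $1-z_j\le c/(8\Lambda)$, then $\omega(z)\ge F(z)\ge c/2$. Let $z^1$ be a nearest point of the $\iota$-net, let $\lambda_1=1$, and let the other $z^i$ be zero. Then (5.3)–(5.5) hold.

*Other points.* Rescale $z$ to the form $u+ye_j$ with $u$ in the face. Then $1\le|z|\le8\Lambda/c$, so $F(z)$ and $F^\circ(z)$ lie in the range covered by $\Sigma$. For $s=F(z)_-$ we have $y\ge g(u,s)\ge g^\circ(u,s)-\iota\delta^2$. Hence
$$F^\circ(z)\ge s-2\Lambda\iota\delta^2\ge F(z)-O(\iota)(|F(z)|+\delta^2).$$
The same holds with $F$ and $F^\circ$ exchanged. Thus $|F(z)-F^\circ(z)|=O(\iota\omega(z))$, which gives (5.3).

Now let $s=F^\circ(z)_-$, which depends only on the class. Then $|F(z)-s|$ and $|y-g^\circ(u,s)|$ are $O(\iota\omega(z))$. By Carathéodory's theorem there are $M+1$ abscissas $u^i$ of level $s$ and convex weights $\lambda_i$ with $|u-\sum_i\lambda_iu^i|=O(\iota\delta^2)$ and
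$$\Big(\sum_i\lambda_ig^\circ(u^i,s)-g^\circ(u,s)\Big)+\sum_i\lambda_i\|u^i-u\|_2^2\le O(\iota\delta^2).$$
The first term is at least $-O(\iota\delta^2)$ by convexity. Both terms are therefore $O(\iota\delta^2)$ in absolute value.

Put $z^i=\lambda_i(u^i+g^\circ(u^i,s)e_j)$. Then
$$\Big|z-\sum_iz^i\Big|=O(\iota\omega(z)),\qquad\sum_i|z^i-\lambda_iz|=O\big(\sqrt\iota\,\delta+\iota\omega(z)\big).$$
Also $F(z^i)\ge\lambda_i(s-2\Lambda\iota\delta^2)$, so
$$W(z)-\sum_iW(z^i)\le F(z)-s+2\Lambda\iota\delta^2+h_j\Big(z-\sum_iz^i\Big)\le O(\iota\omega(z)).$$
For large $K'$ these estimates give (5.4) and (5.5). Extend the construction to $\mathcal C$ by homogeneity. ∎

### A.6. Proof of Proposition 5.3

We use induction on $t$; for $t=1$ the last sum in (5.8) is empty. By homogeneity, take $|z|=1$. Write
$$\omega_*=\omega_t(z),\qquad\rho=\omega_*+\delta,\qquad\zeta=\eta\,\omega_* .$$
Here $\lesssim$ and $O(\cdot)$ hide factors $N^K$, where $K$ depends on neither $t$ nor $\eta\le1/(4N)$.

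By (5.4) and (5.5), we have $\sum_i|y_s^i|\lesssim1$ and $|\Delta_s\ell|\lesssim\zeta$. Moreover, every concave, homogeneous, $\Lambda$-Lipschitz $f$ satisfies
$$-O(\zeta)\le\Delta_sf,\qquad|\Delta_sf|\lesssim\rho.\tag{A.5}$$
The first inequality uses superadditivity, and the second uses $f(y_s^0)=\sum_if(\lambda_iy_s^0)$.

**Step 1: the mean.** From $\widetilde V=\chi\widetilde G+k$ we obtain
$$\Delta_s\widetilde V-\chi(y_s^0)\Delta_s\widetilde Q=\Delta_sk-\chi(y_s^0)\Delta_sh+\sum_{i\ge1}\big(\chi(y_s^0)-\chi(y_s^i)\big)\widetilde G(y_s^i).$$
Terms multiplied by $\chi_0=0$ are omitted when $s=t$. By the induction hypothesis, the conditional mean of $Y_t(z)$ given path $t$ is therefore
$$\sum_{i\ge1}\widetilde Q_t(z^i)-h(z)+\sum_{s=1}^t\Big\{\chi_{[s]}\big(\Delta_{s-1}\ell+\Delta_s\widetilde V\big)-\chi_{[s+1]}\Delta_s\widetilde Q\Big\}.\tag{A.6}$$
By (5.7), the first term in braces has the same mean as $\chi_{[s]}\Delta_{s-1}\widetilde Q$. The means telescope to $\Delta_0\widetilde Q$, and so $\mathbb EY_t(z)=\widetilde G_t(z)$.

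**Step 2: estimates for the smoothed problem.** Suppose a number $q\in[0,1]$ is used in (5.1) at a point $y$, in place of the minimizer $q(y)$. The expression in braces increases by
$$(q-q(y))\big(H(y)+q(y)\delta^2|y|\big)+\tfrac12(q-q(y))^2\delta^2|y| .$$
The first term equals $|q-q(y)|\,(|H(y)|-\delta^2|y|)^+$. The increase is therefore at least $\frac14(q-q(y))^2\omega(y)$.

Apply this with $q=q(y_s^0)$ at every $y_s^i$, and use (A.5) for $h$ and for the norm. For $1\le s<t$ we obtain
$$\Delta_sU\ge q(y_s^0)\Delta_sW+\tfrac14E_s-O(\zeta),\qquad E_s=\sum_{i\ge1}\big(q(y_s^0)-q(y_s^i)\big)^2\omega(y_s^i).$$

Put $q_{[s]}=\prod_{n=1}^{s-1}q(y_n^0)$ and $m_s=\mathbb E[q_{[s]}\Delta_sU]$. By (5.7), $m_{s+1}=\mathbb E[q_{[s+1]}\Delta_sW]+O(\zeta)$. Together with (5.4) and (A.5), this gives
$$m_1\le O(\zeta),\qquad m_s\ge m_{s+1}+\tfrac14\mathbb E[q_{[s]}E_s]-O(\zeta),\qquad m_s\ge-O(\zeta).$$
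Sum over the at most $N$ values of $s$, and use the lower bound in (A.5) to pass to absolute values. Then
$$\mathbb E\big[q_{[s]}|\Delta_sU|\big]\lesssim\zeta,\qquad\mathbb E\big[q_{[s+1]}|\Delta_sW|\big]\lesssim\zeta,\qquad\mathbb E[q_{[s]}E_s]\lesssim\zeta.\tag{A.7}$$
The first bound holds for $s\le t$, and the others for $s<t$.

**Step 3: comparison of $\chi$ with $q$.** The definition of $\chi$, (5.3) and $\eta\le1/(4N)$ give the following at each time index:

- $\chi=0$ where $q\le1/(2N)$, and $\chi=1$ where $q\ge1-1/(2N)$;
- $\chi\le q/(1-2/N)$;
- $|\chi(\bar y)-\chi(y)|\le2|q(\bar y)-q(y)|+8\eta$.

The second fact gives $\chi_{[s]}\le(1-2/N)^{-N}q_{[s]}\le16\,q_{[s]}$. We also have
$$\big(\chi(\bar y)-\chi(y)\big)^2\omega(y)\lesssim\big(q(\bar y)-q(y)\big)^2\omega(y)+\eta^2\delta^2|y|.\tag{A.8}$$
Indeed, if $q(y)\in\{0,1\}$, then $\chi(\bar y)\ne\chi(y)$ forces $|q(\bar y)-q(y)|\ge1/(2N)$ by the first fact. Otherwise $\omega(y)\le2\delta^2|y|$, and the third fact applies.

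Finally,
$$\chi(y_s^0)\ne\chi(y_s^i)\quad\Longrightarrow\quad\omega(y_s^i)+\delta|y_s^i|\lesssim\rho.\tag{A.9}$$
To see this, note that $|H(y_s^i)-\lambda_iH(y_s^0)|\lesssim\rho$ by (5.5), and consider three cases.

- If $q(y_s^i)=0$, then $H(y_s^i)\ge0$, while $\chi(y_s^0)>0$ gives $H(y_s^0)<0$.
- If $q(y_s^i)=1$, then $H(y_s^i)<0$, while $\chi(y_s^0)<1$ gives $H(y_s^0)\ge-\delta^2|y_s^0|$.
- Otherwise $|H(y_s^i)|\le\delta^2|y_s^i|$.

In each case $|H(y_s^i)|\lesssim\rho$, which proves (A.9).

**Step 4: the variance.** We condition on path $t$ and bound the two parts of the variance separately.

By (5.2), (5.6) and $\varepsilon\le\delta^2$, the sum over $s$ in (A.6) equals
$$\sum_{s=1}^t\big(\chi_{[s]}\Delta_sU-\chi_{[s+1]}\Delta_sW\big)+O(\delta^2+\zeta).$$
Each term of this sum is $O(\rho)$ by (A.5), and it has absolute mean $O(\zeta)$ by (A.7). Since $\delta^2$ and $\zeta$ are at most $\omega_*\le\rho$, the variance of the conditional mean is
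$$\lesssim\rho\zeta+(\delta^2+\zeta)^2\lesssim\rho\,\omega_* .$$

Given path $t$, only the last sum in (5.8) is random, and it has at most $N(M+1)$ terms. By the Cauchy–Schwarz inequality, the induction hypothesis and (A.9), the mean conditional variance is
$$\lesssim\eta^{-1}\rho\sum_{s<t}\sum_{i\ge1}\mathbb E\Big[q_{[s]}\big(\chi(y_s^0)-\chi(y_s^i)\big)^2\omega(y_s^i)\Big].$$
By (A.8) and (A.7), this is $\lesssim\eta^{-1}\rho(\zeta+\eta^2\delta^2)\lesssim\rho\,\omega_*$.

Thus $\operatorname{Var}Y_t(z)\le N^{K_2}\rho\,\omega_*$, where $K_2$ is independent of $\eta$ and $t$. Taking $K_1=\max\{K_2,2\}$ closes the induction. ∎

### A.7. Proof of Theorem 6.1

We use the notation of Section 4 and Appendix A.4. For $w\in I$, let $m^{\rm e}=0$ and let $m^{\rm c}$ be an atom of small mass $\gamma_w$ at $x(w)$. The resulting model has two letters.

For $u\in\Omega$, let $\bar z(u)$ have coordinates $z_0=1$, $b=0$ and $u$. Its norm is $n_*=1+\kappa/c$. By (4.3), for small $|y|$,
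$$G(\bar z(u)+ye_1)=cy-\gamma_w\big(v_w(u)-c\,x_1(w)\,y\big)^+ .$$
This is strictly increasing in $y$ and vanishes at $y=\gamma_wv_w(u)^+/\big(c(1+\gamma_wx_1(w))\big)$. Fix a small $\gamma>0$, and choose $\gamma_w$ so that this root equals $n_*\gamma\,v_w(u)^+$.

Let $\beta(u)$ and $g_0(u)$ be the direction and distance from $e_1$ to $\bar z(u)/n_*$. Then $g_1(\beta(u))=g_0(u)/(1+\gamma v_w(u)^+)$, that is,
$$1-\frac{g_1(\beta(u))}{g_0(u)}=\phi(v_w(u)),\qquad\phi(v)=\frac{\gamma v^+}{1+\gamma v^+}.$$
Suppose all these functions $g_1$ are within $\varepsilon$ of $\mathcal L$. Then every $\phi(v_w)$, $w\in I$, is within $K\varepsilon$ of one subspace $\mathcal L'\subset L^2(\Omega)$ of dimension at most $n+1$.

The distribution $\phi''$ is an atom of mass $\gamma$ at zero plus a bounded function on $(0,\infty)$. Its convolution inverse is given by a Neumann series that converges on bounded intervals. Hence there is a finite signed measure $\varsigma$ on $[0,3r]$ with
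$$v^+=\int\phi(v-s)\,\varsigma(ds)\qquad\text{for }v\le3r .$$
Subtracting $s$ from $v_w$ increases $w_1$ by $s$, and $\phi(v_w)$ vanishes on $\Omega$ when $w_1>2r$. Thus every $v_w^+$, $w\in I$, is within $K\varepsilon$ of $\mathcal L'$. It follows that $\operatorname{dist}(\Phi_J,\mathcal L')\le K\varepsilon k^{-d}$ for every $J$.

On the other hand, (4.5) gives $\sum_J\|\Phi_J\|_2^2\ge k^{-(d+3)}/K$. Applying (4.6) to an orthonormal basis of $\mathcal L'$, we obtain
$$K\varepsilon^2k^{-d}\ \ge\ \sum_J\operatorname{dist}(\Phi_J,\mathcal L')^2\ \ge\ k^{-(d+3)}/K-K(n+1)k^{-(2d+3)} .$$
Take $k=\lceil K'n^{1/d}\rceil$ with $K'$ a large constant. Then $\varepsilon^2\ge k^{-3}/K$, which proves the theorem. ∎
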